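# Variational quantum simulation: worst-case depth lower bounds for warm starts with local circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative variational compression aims to simulate quantum dynamics at a depth that does not grow with time. It stays trainable by starting each optimization from the previous solution. We prove that, for geometrically local ansätze without ancillas and worst-case initial states, staying warm can prevent compression. For every nearest-neighbour Hamiltonian with extensive variance on a cubic lattice of $n$ qubits, we construct an efficiently preparable state whose evolution is reproduced by constant-depth circuits. Yet a run that starts at the identity and takes small steps in time and in the parameters can follow it only by compiling the entire evolution operator. This holds for every optimizer, for times and depths up to a small power of $n$. For the non-critical transverse-field Ising chain, such runs need depth $\Omega(T)$ to reach any time $T\le n^{1-\eta}$, which matches product formulas up to a factor $n^{o(1)}$. A second, topological bound covers initial states of low depth. We give a time-independent spin chain and a family of inputs for which depth $O(T^\eta)$ suffices throughout. Any scheme whose output depends continuously on the input, such as gradient descent with a fixed schedule, needs depth $\Omega(T^{(1-\eta)/2})$ to succeed on the whole family. Here $\eta>0$ is any small constant.

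## I. Introduction

Variational quantum algorithms train a parameterized circuit against a loss measured on a quantum computer [1]. From a random starting point, the gradients of this loss are often exponentially small [2]. Warm starts try to avoid these barren plateaus by beginning close to a solution.

Puig, Drudis, Thanasilp and Holmes [3] analysed warm starts in the iterative compression of time evolution [4–6]. This algorithm evolves the current variational state for a short time and then retrains the circuit from its current parameters. They proved that a patch around the previous solution has substantial gradients and that a smaller patch is approximately convex. Under a curvature assumption, a minimum remains in the patch when the time-step is short. They also saw numerically that a better minimum can appear elsewhere. Later work extended such guarantees to general patches [7], ground states [8,9] and the compilation of evolution operators [10].

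The guarantees of Ref. [3] concern one step and ask almost nothing of the initial state. The purpose of the algorithm, however, is to save depth over many steps. One would therefore like a stronger statement: *if shallow circuits exist along the whole trajectory, then a warm-started scheme with a comparably shallow ansatz can follow it.* A bad landscape for one ansatz does not refute this, since one could redesign the ansatz, add parameters, change the optimizer or shorten the time-step.

Here we show that the statement fails for geometrically local ansätze without ancillas, however these choices are made. For every nearest-neighbour Hamiltonian with extensive variance, and for times and depths up to a small power of the system size, one initial state forces every warm run that follows it to learn the full evolution operator. For the Ising chain used in the numerics of Ref. [3], this means depth linear in time where constant depth would suffice. These initial states are efficiently preparable but elaborate. We therefore also prove a nearly square-root depth bound for a family of low-depth initial states, which applies to schemes that depend continuously on their input.

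## II. Preliminaries

### A. Iterative compression with local ansätze

We place $n$ qubits on the grid $\{1,\dots,L\}^d$ and write $\mathrm{tr}=2^{-n}\mathrm{Tr}$. A *nearest-neighbour Hamiltonian* is a sum $H=\sum_e h_e$ over edges with $\|h_e\|\le J$. We take $H$ traceless, and say that it has *extensive variance* if $\mathrm{tr}\,H^2\ge\kappa n$. The quantities $d$, $J$ and $\kappa>0$ are constants.

A *local circuit of depth $D$* has $D$ layers of disjoint gates, each acting on a site or an edge. A *local ansatz* $U(\boldsymbol\theta)$ is such a circuit in which each gate is either an arbitrary fixed unitary or a rotation $e^{-i\theta_i\sigma_i}$, with $\sigma_i=\sigma_i^\dagger$ and $\sigma_i^2=\mathbb 1$. This is the ansatz of Ref. [3] with geometrically local gates. The vector $\boldsymbol\theta\in\mathbb R^M$ lists all rotation angles, and there are no ancillas.

Given an initial state $|\psi_0\rangle$ and parameters $\boldsymbol\theta_k$ at time $t_k$, the algorithm obtains $\boldsymbol\theta_{k+1}$ by minimizing

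$$\mathcal L_k(\boldsymbol\theta)=1-\big|\langle\psi_0|U(\boldsymbol\theta)^\dagger e^{-iH(t_{k+1}-t_k)}U(\boldsymbol\theta_k)|\psi_0\rangle\big|^2 .$$

We measure its output by the state fidelity and the unitary fidelity,

$$F(t,\boldsymbol\theta)=\big|\langle\psi_0|e^{iHt}U(\boldsymbol\theta)|\psi_0\rangle\big|^2,\qquad F_{\rm uni}(t,\boldsymbol\theta)=\big|\mathrm{tr}\big(e^{iHt}U(\boldsymbol\theta)\big)\big|^2 .$$

Compression for a fixed input is attractive because $F\approx1$ can be far cheaper to achieve than $F_{\rm uni}\approx1$.

### B. Warm runs

Our first two results use only that consecutive solutions are close. We write $|\cdot|$ for the Euclidean norm.

**Definition 1 (Warm run).** A *$\rho$-warm run* is a finite sequence $(t_k,\boldsymbol\theta_k)$ with $t_0=0$, $U(\boldsymbol\theta_0)=\mathbb 1$ and

$$0\le t_{k+1}-t_k\le n^{-1/4},\qquad |\boldsymbol\theta_{k+1}-\boldsymbol\theta_k|\le\rho .$$

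It is *on track* if $F(t_k,\boldsymbol\theta_k)\ge1/n$ for every $k$.

The guarantees of Ref. [3] use time-steps $O(1/\|H\|)$, which is $O(n^{-1/2})$ under extensive variance. Their patches are hypercubes of width $O(1/\sqrt M)$, which have Euclidean radius $O(1)$. A run from the identity that stays within those guarantees is therefore $O(1)$-warm.

Being on track is a weak requirement. By the triangle inequality for the angle between states, it holds whenever the residual losses satisfy $\sum_k\arcsin\sqrt{\mathcal L_k(\boldsymbol\theta_{k+1})}\le\pi/4$.

The definition puts no limit on the number of steps or on how they are found. The optimizer may be stochastic, use another loss, or know the exact dynamics. Any continuous path from the identity, sampled finely enough, is also a warm run.

## III. Main Results

### A. Overview of analysis

Known limitations are mostly of two kinds. The first concerns the landscapes of particular circuit families, which can show abrupt transitions [11], poor local minima [12,13] or singular points [14]. Closer to our question, Armaos and Argiriou [15] showed that Clifford initialization with linear control of the angles can raise the cost of a multi-controlled rotation exponentially. That separation disappears when enough fixed non-Clifford gates are allowed. The second kind consists of no-fast-forwarding theorems [16,17], in which no short circuit exists.

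In our examples short circuits exist at all times, and the bounds cover every local ansatz. We know of no earlier depth bound for warm starts with both properties.

Section III B treats general Hamiltonians, and Section III C derives a nearly optimal depth bound for the Ising chain. Section III D treats low-depth inputs by a different method. Formal statements and proofs are in the appendices.

### B. Warm runs must compile the whole evolution

**Theorem 1 (Following one state forces unitary compilation, Informal).** *Let $H$ be any nearest-neighbour Hamiltonian with extensive variance, and let $T=n^\zeta$ for a small constant $\zeta(d)>0$. There is an efficiently preparable initial state with the following properties.*

1. *A fixed local ansatz of constant depth attains $F=1-o(1)$ at every time $t\le T$.*
2. *For every local ansatz of depth at most $T$, every $n^{1/4}$-warm run that is on track and ends by time $T$ satisfies $F=F_{\rm uni}+o(1)$ at every step.*

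Although this state is almost trivial to evolve, a warm run gains nothing from knowing it. This remains true for steps polynomially longer than the patches of Ref. [3].

The state is a superposition of equally spaced snapshots of a generic vector $|\phi\rangle$,

$$|\psi_0\rangle\propto\sum_{j=0}^{K-1}e^{-iHj\tau}|\phi\rangle .\tag{1}$$

When $K\tau\gg T$, it nearly returns to itself after each period $\tau$. For small $\tau$, a single product-formula step of length $t\bmod\tau$ then reproduces the evolution.

For the second claim, we show that a shallow circuit has a large state fidelity only if it has a non-negligible trace overlap with one of the operators $e^{-iH(t-j\tau)}$. A run begins on the branch $j=0$, whereas the constant-depth solution changes branch once per period. Locality opens a gap between the branch $j=0$ and all others, and a warm run that is on track cannot cross it.

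Several ingredients are familiar. Equation (1) is the usual construction of an approximate eigenvector, and the link between revivals and equally spaced energies is studied in Ref. [18]. The vector $|\phi\rangle$ is a binary phase state [19]. We measure the gap with the local Hilbert–Schmidt cost [20] and prove it by concentration for shallow circuits, in the spirit of Refs. [21,22]. Using a forbidden interval to stop an algorithm that takes small steps is the idea behind the overlap gap property [23].

### C. Linear depth for the Ising chain

Theorem 1 transfers the cost of compiling $e^{-iHt}$ to warm starts. We make this explicit, over a longer range of times, for

$$H=\sum_{x=1}^{n-1}X_xX_{x+1}-g\sum_{x=1}^nY_x,\qquad g>0,\ g\ne1 .\tag{2}$$

The case $g=0.95$ is the model in which Ref. [3] observed minimum jumps.

**Theorem 2 (Linear depth bound, Informal).** *Take the Hamiltonian (2), fix $\eta\in(0,1)$, and let $1\le T\le n^{1-\eta}$ and $\rho\le n^{1/2-\eta}T^{-3/2}$. There is an efficiently preparable initial state for which constant depth gives $F=1-o(1)$ at all $t\le T$. However, any local ansatz with an on-track $\rho$-warm run reaching time $T$ has depth $\Omega(T)$.*

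For $T\le n^{1/3-\eta}$, the allowed steps cover the whole patch of Ref. [3]. Continuous paths are covered throughout the stated range.

The bound is optimal up to a factor $n^{o(1)}$. For any $\beta>0$, a product formula of depth $O(Tn^\beta)$, with angles proportional to $t$, gives an accurate warm run without any training. In the worst case, warm-started compression therefore saves at most a subpolynomial factor over Trotterization.

### D. Initial states of low depth

Our preparation of the state (1) is much deeper than the ansatz. One might hope that simple inputs are safe. They are not, for a large class of optimizers.

Call a scheme *continuous* if its final parameters are a continuous function of $|\psi_0\rangle\langle\psi_0|$. Gradient descent with a fixed schedule is continuous, for any learning rates and any finite number of iterations, because it composes continuous maps. So is natural gradient descent with a positive diagonal regularization. By the implicit function theorem, so is following the adiabatic minimum of Ref. [3], as long as its Hessian stays nonsingular.

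**Theorem 3 (Depth bound for continuous schemes, Informal).** *For every $\eta\in(0,1/3)$ there is a time-independent spin chain of finite range with the following property. For large $T$ and $n\ge2T$, there is a family of initial states of depth $O(T^\eta)$ for which one local ansatz of depth $O(T^\eta)$ attains $F=1-o(1)$ at all $t\le T$. However, a continuous scheme that uses a local ansatz and attains $F\ge2/3$ at time $T$ on the whole family needs depth $\Omega(T^{(1-\eta)/2})$.*

The inputs are trains of about $T^{1-\eta}$ wave packets, each carrying one qubit, and the Hamiltonian moves the train by $T$ sites. A shallow circuit cannot move it that far. Since the qubit states are known, it can instead erase them and prepare them again at the destination.

To do this continuously in the input, the circuit must account for the Berry phases of the erased qubits at every cut in between. We show that this takes at least two parameters per packet near the cut, where a depth-$D$ circuit has only $O(D^2)$ parameters.

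Heightman et al. [24] recently used Chern classes to show that a continuous state-vector model must fail somewhere on a topologically nontrivial family. Their obstruction does not apply here, because our circuit receives the input state, and a deep enough circuit succeeds on the whole family. The obstruction comes instead from transporting a Chern class through space, as in the pumps of Ref. [25]. Bounding computational resources by cup products goes back at least to Smale [26].

## IV. Discussion

The one-step guarantees of Ref. [3] cannot be extended to a guarantee of compression by local ansätze that holds for all initial states, even under the promise that constant depth suffices at all times. A positive result must use more about the initial state, or allow steps that are not warm, such as occasional recompilation from scratch.

Our bounds are worst-case statements and do not show that the algorithm fails on typical quenches. All the proofs use geometric locality. Theorems 1 and 2 cover stochastic optimizers but use specially built inputs. Theorem 3 uses simple inputs, but for a randomized scheme it applies only to each fixed seed for which the scheme is continuous, and the bad input may depend on the seed.

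We do not know whether the exponent $1/2$ in Theorem 3 is optimal. It is also open whether a comparable bound holds for stochastic optimizers on low-depth inputs, or for ansätze with long-range gates.

## Appendix A: Preliminaries

Throughout, $n$ is sufficiently large. Implied constants may depend on $d,J,\kappa,g$ and on fixed exponents.

### 1. Product formulas

Split the Pauli terms of a nearest-neighbour $H$ into $O(1)$ groups, each made of terms with disjoint supports. For even $p$, let $\Pi_p(s)$ be the Suzuki formula of order $p$. It belongs to a fixed local ansatz of depth $O_p(1)$, with angles proportional to $s$.

The commutator bound of Ref. [27] says that its error is $O(|s|^{p+1})$ times the sum of the norms of the nested commutators of $p+1$ groups. By locality that sum is $O(n)$, so

$$\|\Pi_p(s)-e^{-iHs}\|\le C_p\,n|s|^{p+1}.\tag{A1}$$

Fix $\beta>0$, let $1\le S\le n$, and put $m=\lceil Sn^\beta\rceil$. For a large enough constant $p$ and all $|t|\le S$,

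$$\|\Pi_p(t/m)^m-e^{-iHt}\|\le C_p\,n^{2-\beta p}\le n^{-10}.\tag{A2}$$

This circuit has depth $O(Sn^\beta)$.

### 2. A length function for unitaries

Write $\|A\|_2^2=\mathrm{tr}\,A^\dagger A$. Expand $A=\sum_Pa_PP$ in Pauli strings, and let $|P|$ be the number of sites on which $P$ is nontrivial. Define

$$\ell(A)^2=\frac1n\sum_P|P|\,|a_P|^2=\frac1{8n}\sum_x\sum_{P_x\in\{X_x,Y_x,Z_x\}}\|[A,P_x]\|_2^2 .\tag{A3}$$

The two expressions agree because a string that is nontrivial at $x$ anticommutes with exactly two of $X_x,Y_x,Z_x$. Thus $\ell$ is a seminorm with $\ell(A^\dagger)=\ell(A)\le\|A\|$.

For unitaries, $\ell^2$ is the local Hilbert–Schmidt cost [20]. The Leibniz rule for commutators gives

$$\ell(AB)\le\ell(A)+\ell(B)\qquad\text{for unitary }A,B.\tag{A4}$$

**Lemma 1 (Small steps are short).** *For a nearest-neighbour $H$ and a local ansatz of depth $D$,*

$$\ell(e^{-iHt})\le2dJ|t|,\qquad \ell\big(U(\boldsymbol\theta+\boldsymbol v)U(\boldsymbol\theta)^\dagger\big)\le(2D+1)^d\sqrt{D/n}\;|\boldsymbol v| .$$

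*Proof.* Suppose $\dot A=-iGA$ with $G(s)$ Hermitian and $A(0)=\mathbb 1$. We have $\|[A,P_x]\|_2=\|A^\dagger P_xA-P_x\|_2$, and the derivative of $A^\dagger P_xA$ is $iA^\dagger[G,P_x]A$. Minkowski's inequality gives $\ell(A(1))\le\int_0^1\ell(G(s))\,ds$.

Let $Q_x$ project onto the strings that are nontrivial at $x$, so that $n\ell(G)^2=\sum_x\|Q_xG\|_2^2$. The first claim follows from $\|Q_xH\|_2\le2dJ$.

For the second, take $A(s)=U(\boldsymbol\theta+s\boldsymbol v)U(\boldsymbol\theta)^\dagger$. Then $G=\sum_iv_i\tilde\sigma_i$, where $\tilde\sigma_i$ is $\sigma_i$ conjugated by the later layers. Put $b=(2D+1)^d$. Each $\tilde\sigma_i$ acts on at most $b$ sites, and each site meets at most $Db$ of them. By Cauchy–Schwarz, $\sum_x\|Q_xG\|_2^2\le Db^2|\boldsymbol v|^2$. ∎

**Lemma 2 (Different lengths imply near orthogonality).** *If $A$ and $B$ are local circuits of depth at most $R$, then*

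$$|\mathrm{tr}\,A^\dagger B|\le2\exp\!\Big(-\frac{n\,(\ell(A)^2-\ell(B)^2)^2}{4(2R+1)^d}\Big).$$

*Proof.* Sample a string with probability $|a_P|^2$, and let $\xi_x$ indicate that it is nontrivial at $x$. Then $\sum_x\xi_x$ has mean $n\ell(A)^2$. For a set $I$ of sites,

$$\Pr[\xi_x=0\text{ for all }x\in I]=\mathbb E\;\mathrm{tr}(A^\dagger P_IAP_I),$$

where $P_I=\prod_{x\in I}P_x$ and the $P_x$ are independent and uniform in $\{\mathbb 1,X_x,Y_x,Z_x\}$.

If the sites of $I$ are more than $2R$ apart, the operators $A^\dagger P_xAP_x$ lie in disjoint balls and the right side factorizes. The $\xi_x$ are therefore independent within each of the $\Gamma=(2R+1)^d$ residue classes of sites modulo $2R+1$.

As in Ref. [28], apply Hölder's inequality across the classes and Hoeffding's lemma within each:

$$\mathbb E\,e^{s\sum_x(\xi_x-\mathbb E\xi_x)}\le e^{\Gamma ns^2/8}.$$

Hence a deviation of $na$ from the mean, in a given direction, has probability at most $e^{-2na^2/\Gamma}$. The same holds for $B=\sum_Pb_PP$.

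Split $\mathrm{tr}\,A^\dagger B=\sum_P\bar a_Pb_P$ according to whether $|P|$ lies below the midpoint of the two means. Cauchy–Schwarz bounds each part by $e^{-na^2/\Gamma}$, with $a=|\ell(A)^2-\ell(B)^2|/2$. ∎

### 3. A vector that reproduces the trace

**Lemma 3.** *For a nearest-neighbour $H$ there is a unit vector $|\phi\rangle$, preparable in polynomial time, such that*

$$|\langle\phi|A|\phi\rangle-\mathrm{tr}\,A|\le n^{-9}$$

*for all $A=e^{iHs}Ue^{-iHs'}$ with $|s|,|s'|\le2n$ and $U$ a local circuit of depth at most $n$.*

*Proof.* Discretizing the two times and the at most $n^2$ gates, for each layout, gives an $n^{-10}$-net of these operators in operator norm. Its size is $\exp(O(n^2\log n))$.

Let $q=2n^2$ and $|\phi\rangle=2^{-n/2}\sum_z\epsilon_z|z\rangle$, with $2q$-wise independent uniform signs. Such signs come from one output bit of a random polynomial of degree less than $2q$ over $\mathbb F_{2^n}$. Every choice of polynomial therefore gives a polynomial-size preparation circuit.

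For a fixed unitary $A$, put

$$f=\langle\phi|A|\phi\rangle-\mathrm{tr}\,A=2^{-n}\sum_{z\ne z'}A_{zz'}\epsilon_z\epsilon_{z'} .$$

Then $\mathbb E|f|^2\le2^{1-n}$, and $\mathbb E|f|^q$ is the same as for fully independent signs. The $L^q$ norm of a real quadratic polynomial in independent signs is at most $q-1$ times its $L^2$ norm [29]. Treating real and imaginary parts separately and using Markov's inequality,

$$\Pr[|f|>n^{-10}]\le\big(3q\,n^{10}2^{-n/2}\big)^q=2^{-\Omega(n^3)} .$$

A union bound over the net gives a vector whose error is at most $3n^{-10}$ on the whole set. ∎

## Appendix B: Warm runs and unitary compilation

### 1. The periodic state

**Proposition 1.** *Let $H$ be nearest-neighbour and fix $\alpha>0$. Let $0<\tau\le1$, let $K\le n$ be a positive integer, put $S=K\tau$, and let $1\le T\le S$. Suppose that $\Delta,\rho>0$ satisfy*

- *(a) $\ell(e^{-iHj\tau})\ge\Delta$ for $j=1,\dots,K$;*
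- *(b) $n\Delta^4\ge S^dn^\alpha$;*
- *(c) $\rho\,T^{d+1/2}n^{-1/2}+n^{-1/4}\le n^{-\alpha}\Delta$.*

*Define $|\psi_0\rangle$ by Eq. (1), with $|\phi\rangle$ from Lemma 3. Then:*

1. *For $0\le t\le T$ and $s=t\bmod\tau$, we have $\|(e^{-iHt}-e^{-iHs})|\psi_0\rangle\|\le3\sqrt{T/S}$.*
2. *For any local ansatz of depth at most $T$, any on-track $\rho$-warm run ending by time $T$ satisfies, at every step,*
$$|F-F_{\rm uni}|\le n^{-7},\qquad \ell\big(U(\boldsymbol\theta_k)e^{iHt_k}\big)\le\Delta/4 .$$
3. *The state can be prepared to any inverse-polynomial precision in polynomial time.*

*Proof.* Let $A$ and $B$ be unitaries of the form $Ue^{iHt}$, with $U$ a local circuit of depth at most $T$ and $|t|\le S$. We first show that

$$|\ell(A)^2-\ell(B)^2|\ge\Delta^2/16\quad\Longrightarrow\quad|\mathrm{tr}\,A^\dagger B|\le n^{-9}.\tag{B1}$$

By Eq. (A2) with $\beta=\alpha/(2d)$, both unitaries are within $n^{-10}$ of local circuits of depth $O(Sn^\beta)$. This replacement changes each $\ell^2$ by at most $2n^{-10}$, while $\Delta^2\ge n^{-1/2}$ by (b). Lemma 2 and (b) then bound the overlap by $2n^{-10}+2\exp(-\Omega(n^{\alpha/2}))$, which proves (B1).

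Put $W=e^{-iH\tau}$ and $|\tilde\psi\rangle=K^{-1/2}\sum_{j<K}W^j|\phi\rangle$. Let $A=Ue^{iHt}$ be as above. Apply Lemma 3 to each of the $K^2$ terms of the expectation value, and use that $W$ commutes with $e^{iHt}$:

$$\langle\tilde\psi|e^{iHt}U|\tilde\psi\rangle=\sum_{|m|<K}\Big(1-\frac{|m|}K\Big)\mathrm{tr}(W^{-m}A)+O(n^{-8}).$$

If $\ell(A)\le\Delta/2$, then (a) and (B1) bound each term with $m\ne0$ by $n^{-9}$. The case $A=\mathbb 1$ gives $\langle\tilde\psi|\tilde\psi\rangle=1+O(n^{-8})$. After normalizing,

$$\ell(A)\le\Delta/2\quad\Longrightarrow\quad\langle\psi_0|e^{iHt}U|\psi_0\rangle=\mathrm{tr}\,A+O(n^{-8}).\tag{B2}$$

*Claim 1.* Write $t=j\tau+s$, so that $j/K\le T/S\le1$. Then

$$(W^j-\mathbb 1)|\tilde\psi\rangle=K^{-1/2}(W^K-\mathbb 1)\sum_{m<j}W^m|\phi\rangle .$$

By Lemma 3 and (B1), distinct vectors in the last sum have overlap at most $2n^{-9}$. The norm is therefore at most $(2+o(1))\sqrt{j/K}$.

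*Claim 2.* Put $A_k=U(\boldsymbol\theta_k)e^{iHt_k}$. We argue by induction, starting from $A_0=\mathbb 1$. Suppose $\ell(A_k)\le\Delta/4$. Since

$$A_{k+1}=\big(U(\boldsymbol\theta_{k+1})U(\boldsymbol\theta_k)^\dagger\big)\,A_k\,e^{iH(t_{k+1}-t_k)},$$

Eq. (A4), Lemma 1 and (c) give $\ell(A_{k+1})\le\Delta/4+O(n^{-\alpha}\Delta)\le\Delta/2$.

Thus (B2) applies, and $|F-F_{\rm uni}|\le n^{-7}$ at step $k+1$. The run is on track, so $|\mathrm{tr}\,A_{k+1}|>n^{-9}$. Comparing $A_{k+1}$ with $\mathbb 1$ in (B1) now forces $\ell(A_{k+1})<\Delta/4$, which closes the induction.

*Claim 3.* Prepare a register in the uniform superposition of $j<K$ and apply $W^j$ to $|\phi\rangle$, controlled on $j$. Project the register back onto the uniform superposition. This produces $|\psi_0\rangle$ with probability $(1+o(1))/K$, and we repeat until it succeeds. ∎

### 2. Choosing the period

Condition (a) asks that no multiple of $\tau$ up to $K\tau$ be close to a recurrence of the whole evolution. A generic period achieves this.

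**Lemma 4.** *Let $H$ be nearest-neighbour with extensive variance. There is $c>0$, depending only on $d,J,\kappa$, such that for all $0<\tau_0\le1$ and $K\ge1$, some $\tau\in[\tau_0,2\tau_0]$ satisfies $\ell(e^{-iHj\tau})\ge c\,\tau_0/K$ for $j=1,\dots,K$.*

*Proof.* The map $[H,\cdot]$ is self-adjoint for the Hilbert–Schmidt inner product. Let $\nu$ be the average of its spectral measures at the $3n$ single-site Pauli operators. Equation (A3) gives

$$\ell(e^{-iHt})^2=\tfrac34\int(1-\cos\omega t)\,d\nu(\omega).\tag{B3}$$

The second moment of $\nu$ is $\frac83\ell(H)^2\ge\frac83\kappa$. Its fourth moment is the average of $\|[H,[H,P_x]]\|_2^2$, which is $O(1)$ by locality. By the Paley–Zygmund inequality, $\nu(|\omega|\ge\sqrt\kappa)\ge c_1$ for a constant $c_1>0$.

Draw $\tau$ uniformly from $[\tau_0,2\tau_0]$. For $|\omega|\ge\sqrt\kappa$ and $j\ge1$, the number $\omega j\tau$ is uniform on an interval of length at least $\sqrt\kappa\,\tau_0$. It lies within $\delta$ of $2\pi\mathbb Z$ with probability at most $C\delta/\tau_0$, for a constant $C\ge1$.

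Take $\delta=\tau_0/(2CK)$. With probability at least $1/2$, this happens for no $j\le K$. By Fubini's theorem, there is one $\tau$ for which it happens for no $j\le K$ on a set of frequencies of measure at least $c_1/2$. Equation (B3) then gives $\ell(e^{-iHj\tau})^2\ge\frac38c_1(1-\cos\delta)$ for all $j\le K$. ∎

### 3. Proof of Theorem 1

**Theorem 1 (Formal).** *Let $H$ be nearest-neighbour with extensive variance. Put $\zeta=1/(4d+20)$ and $T=n^\zeta$. For large $n$ there is an initial state, preparable to inverse-polynomial precision in polynomial time, such that:*

1. *A fixed local ansatz of depth $O(1)$ attains $F\ge1-O(n^{-\zeta})$ at every $t\in[0,T]$.*
2. *For every local ansatz of depth at most $T$, every on-track $n^{1/4}$-warm run ending by time $T$ has $|F-F_{\rm uni}|\le n^{-7}$ at every step.*

*Proof.* Apply Lemma 4 with $\tau_0=n^{-\zeta}$ and $K=\lceil n^{3\zeta}\rceil$. This gives (a) with $\Delta=\Theta(n^{-4\zeta})$, and $S=\Theta(n^{2\zeta})$.

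Take $\alpha=\zeta/4$. Condition (b) holds because $n\Delta^4/S^d=\Theta(n^{(2d+4)\zeta})$. Since $1/4=(d+5)\zeta$, the left side of (c) is at most $2n^{-9\zeta/2}$, so (c) holds too. Proposition 1 gives the second claim and the preparation.

For the first claim use $\Pi_p(t\bmod\tau)$. By Proposition 1 and Eq. (A1), its error on $|\psi_0\rangle$ is at most $3\sqrt{T/S}+C_pn\tau^{p+1}$. This is $O(n^{-\zeta/2})$ for a large enough constant $p$. An error $\varepsilon$ in norm implies $F\ge1-\varepsilon^2$. ∎

## Appendix C: The Ising chain

We need the standard fact that free fermions spread ballistically, in the following form.

**Lemma 5.** *For the Hamiltonian (2) there are constants $c_0\in(0,1)$ and $t_*\ge1$ with the following property. If $t_*\le t\le c_0n$ and $U$ is the identity or a local circuit of depth at most $c_0t$, then $\ell(Ue^{iHt})\ge c_0$.*

*Proof.* Define Majorana operators $\gamma_{2x-1}=Y_1\cdots Y_{x-1}X_x$ and $\gamma_{2x}=Y_1\cdots Y_{x-1}Z_x$. Then $Y_x=i\gamma_{2x-1}\gamma_{2x}$ and $X_xX_{x+1}=i\gamma_{2x}\gamma_{2x+1}$.

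In the Heisenberg picture, $\gamma_m(t)=\sum_{m'}(e^{tB})_{mm'}\gamma_{m'}$. Here $B$ is real, antisymmetric and tridiagonal, with superdiagonal $-2g,2,-2g,2,\dots$. Let $u$ and $v$ be rows $2x-1$ and $2x$ of $e^{tB}$. They are orthonormal, so

$$Y_x(t):=e^{iHt}Y_xe^{-iHt}=i\sum_{m<m'}(u_mv_{m'}-u_{m'}v_m)\,\gamma_m\gamma_{m'} .$$

Up to phases, the products $\gamma_m\gamma_{m'}$ are distinct Pauli strings. Each is nontrivial on the sites $\lceil m/2\rceil$ and $\lceil m'/2\rceil$. The part of $Y_x(t)$ supported in an interval $I$ therefore has squared norm at most $|u_I|^2|v_I|^2\le|u_I|^2$, where the subscript restricts a vector to $I$. Hence

$$\|Y_x(t)-O\|_2^2\ge1-|u_I|^2\qquad\text{for every }O\text{ supported in }I.\tag{C1}$$

First compute $u$ on the infinite chain. Its Fourier transform in the displacement $y$ from site $x$ is

$$\hat u(p)=\Big(\cos\omega t,\ \frac z\omega\sin\omega t\Big),\qquad z=-2(g+e^{ip}),\quad\omega=|z| .$$

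Since $0<g\ne1$, the function $\omega(p)$ is smooth, positive and not constant. For $t\ge1$ we have $|\hat u'|=t|\omega'|+O(1)$ and $|\hat u''|=O(t^2)$.

Regard the squared entries of $u$ as a distribution for $y$. By Parseval's identity, $\mathbb Ey^2=\Omega(t^2)$ and $\mathbb Ey^4=O(t^4)$ once $t$ exceeds a constant $t_*$. The Paley–Zygmund inequality gives $\Pr[|y|>c_1t]\ge c_1$ for a constant $c_1>0$.

Now let $x$ be at distance at least $n/4$ from both ends of the finite chain. Row $2x-1$ of $B^j$ is the same on the two chains for $j<n/4$. The two vectors $u$ therefore differ in norm by at most $2\sum_{j\ge n/4}((2+2g)t)^j/j!$. This is $o(1)$ for $t\le c_0n$ if $c_0$ is small.

Take $c_0\le c_1$. Then $U^\dagger Y_xU$ is supported within distance $c_1t$ of $x$, and (C1) gives

$$\|[Ue^{iHt},Y_x]\|_2^2=\|Y_x(t)-U^\dagger Y_xU\|_2^2\ge c_1/2 .$$

This holds for at least $n/3$ sites, so $\ell(Ue^{iHt})^2\ge c_1/48$ by Eq. (A3). Decreasing $c_0$ if necessary completes the proof. ∎

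**Theorem 2 (Formal).** *For the Hamiltonian (2) there is $c=c(g)>0$ with the following property. Fix $\eta\in(0,1)$, and let $1\le T\le n^{1-\eta}$ and $0<\rho\le n^{1/2-\eta}T^{-3/2}$. For large $n$ there is an initial state, preparable to inverse-polynomial precision in polynomial time, such that:*

1. *A fixed local ansatz of depth $O_\eta(1)$ attains $F\ge1-O(n^{-\eta/6})$ at every $t\in[0,T]$.*
2. *Every local ansatz of depth $D\ge1$ with an on-track $\rho$-warm run ending at time $T$ has $D\ge cT$.*

*Conversely, for every $\beta>0$, a local ansatz of depth $O(Tn^\beta)$ has a $\rho$-warm run ending at time $T$ with $F\ge1-n^{-20}$ throughout, for every initial state.*

*Proof.* Lemma 5 gives $\ell(e^{-iHt})\ge c_0$ for $t_*\le t\le c_0n$. For $0<t<t_*$, put $m=\lceil t_*/t\rceil$. Equation (A4) gives

$$\ell(e^{-iHt})\ge\ell(e^{-iHmt})/m\ge c_0t/(2t_*).$$

Choose

$$\tau=n^{-\eta/6},\qquad K=\lceil Tn^{\eta/3}\rceil,\qquad\Delta=\frac{c_0\tau}{2t_*},\qquad\alpha=\frac\eta{20}.$$

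Then $S\le2Tn^{\eta/6}=o(n)$, so (a) holds. Condition (b) holds because $n\Delta^4/S=\Omega(n^{\eta/6})$. The left side of (c) is at most $2n^{-\eta/4}$, so (c) holds as well. Since $T/S\le n^{-\eta/6}$, the first claim follows as in Theorem 1.

For the second claim, suppose $T\ge t_*$ and $D\le c_0T$. By Proposition 1, the final circuit $U$ satisfies $\ell(Ue^{iHT})\le\Delta/4<c_0$. This contradicts Lemma 5. Taking $c=\min(c_0,1/t_*)$ also covers $T<t_*$.

For the converse, sample the path $t\mapsto\Pi_p(t/m)^m$ of Eq. (A2) finely enough, with $S=T$ there. ∎

## Appendix D: Continuous schemes

**Theorem 3 (Formal).** *Fix $\eta\in(0,1/3)$. There is a time-independent, translation-invariant interaction of finite range with the following property on open chains of $n\ge2T$ qubits, for all large $T$. There is a family of pure initial states, depending continuously on $a\in(\mathbb{CP}^1)^q$ for some $q$, such that:*

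1. *Each is prepared from $|0^n\rangle$ by a local circuit of depth $O(T^\eta)$. A fixed local ansatz of depth $O(T^\eta)$ attains $F\ge1-O(T^{-4\eta})$ for every $a$ and every $t\in[0,T]$.*
2. *If a local ansatz of depth $D$ and a continuous map $a\mapsto\boldsymbol\theta(a)$ attain $F(T,\boldsymbol\theta(a))\ge2/3$ for every $a$, then $D\ge\frac13T^{(1-\eta)/2}$.*

### 1. Construction and proof of the first claim

Let $R=\lceil1/\eta\rceil$. Let $c_1,\dots,c_R$ be the central-difference coefficients, for which

$$\sum_{r=1}^Rc_r\,[f(y+r)-f(y-r)]=f'(y)$$

for all polynomials $f$ of degree at most $2R$. With $s^+=|1\rangle\langle0|$ and $s^-=|0\rangle\langle1|$, define

$$H=i\sum_{r=1}^Rc_r\sum_y\big(s^+_{y+r}s^-_y-s^+_ys^-_{y+r}\big).$$

Away from the ends, $H$ acts on a single excitation as $-i$ times this difference operator.

Put $b=\lceil T^\eta\rceil$ and $q=\lfloor T/(4b)\rfloor$, and take $T$ large enough that $b>2R+2$. Let

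$$w(y)=\mathcal N^{-1/2}\sin^{2R+2}(\pi y/b)\quad\text{for }0\le y\le b,$$

and $w=0$ elsewhere. On its support, $w^2$ is a trigonometric polynomial in $2\pi y/b$ of degree less than $b$. Hence $\sum_{y\in\mathbb Z}w(y-t)^2$ does not depend on $t$, and we choose $\mathcal N=\Theta(b)$ to make it $1$.

The function $w$ has $2R+1$ continuous derivatives, the last of size $O(b^{-2R-3/2})$. By Taylor's theorem, the packet $w(y-t)$ solves the single-excitation Schrödinger equation up to a residual of norm $O(b^{-2R-1})$.

For unit vectors $a_j=(\alpha_j,\beta_j)\in\mathbb C^2$, define

$$|\Phi_a(t)\rangle=\prod_{j=1}^q\Big(\alpha_j+\beta_j\sum_yw\big(y-(2j-1)b-t\big)\,s_y^+\Big)|0^n\rangle .$$

The initial states are $|\Phi_a(0)\rangle$. Up to a phase, they depend only on the point $a\in(\mathbb{CP}^1)^q$. At time $t$, all excitations lie in $[t+b,\;t+T/2]$.

For $t\le T$, the packets stay more than $2R$ sites apart and more than $R$ sites from the ends. Each term of $H$ annihilates $|00\rangle$ and meets at most one packet. The residuals therefore add, and

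$$\big\|e^{-iHt}|\Phi_a(0)\rangle-|\Phi_a(t)\rangle\big\|=O(qTb^{-2R-1})=O(T^2b^{-2R-2})=O(T^{-2\eta}).\tag{D1}$$

To prepare one packet, put $\alpha_j|0\rangle+\beta_j|1\rangle$ on its leftmost site. Then spread the excitation with $O(b)$ nearest-neighbour gates that fix $|00\rangle$ and rotate $|10\rangle$ towards $|01\rangle$. All packets can be prepared in parallel, so $|\Phi_a(t)\rangle$ has depth $O(b)$.

Undoing the circuit for time $0$ and applying the one for time $t$ also has depth $O(b)$. All these circuits belong to one brickwork ansatz of general two-qubit gates, each written as $O(1)$ Pauli rotations. Together with Eq. (D1), this proves the first claim. ∎

### 2. Proof of the depth bound

We may assume $D\le T/8$. Put $x=\lfloor3T/4\rfloor$, $I=\{1,\dots,x\}$ and $B=\{x+1,\dots,x+D\}$. The state $|\Phi_a(T)\rangle$ has no excitation in $I$. By Eq. (D1) and the fidelity assumption, the output of the ansatz is all zero on $I$ with probability greater than $1/2$, for every $a$.

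*Cutting the circuit.* Write $U=U_2U_1$, where $U_1$ consists of the gates in the past light cone of $I$. Then $U_1$ is supported in $I\cup B$, and $U_2$ acts trivially on $I$. The input is zero outside $I$, so

$$|\Psi_a\rangle=U_1(\boldsymbol\theta(a))|\Phi_a(0)\rangle$$

can be regarded as a pure state on $I\cup B$. Let $\varrho_a$ be its reduced state on $B$, and let $|\chi_a\rangle=(\langle0|_I\otimes\mathbb 1_B)|\Psi_a\rangle$. Then

$$\varrho_a\ge|\chi_a\rangle\langle\chi_a|,\qquad\langle\chi_a|\chi_a\rangle>1/2 .\tag{D2}$$

Within $U_1$, the past light cone of $B$ lies in the window $\{x-D+1,\dots,x+D\}$. The input is zero on this window for every $a$. Consequently $\varrho_a=\varrho(\vartheta(a))$, where $\vartheta\in\mathbb R^m$ lists the angles of the gates inside the window and $\varrho$ is a fixed continuous function. Each layer has at most $2D$ gates there, so $m\le2D^2$.

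*A line bundle on parameter space.* Let $\mathcal U\subseteq\mathbb R^m$ be the open set on which $\varrho(\vartheta)$ has an eigenvalue greater than $1/2$. That eigenvalue is simple, so its eigenspaces form a complex line bundle $\Lambda$ over $\mathcal U$.

By (D2), $\vartheta(a)\in\mathcal U$ for every $a$. Moreover, $|\chi_a\rangle$ is not orthogonal to the line $\Lambda_{\vartheta(a)}$. Otherwise two orthogonal unit vectors would each have weight greater than $1/2$ in $\varrho_a$.

Let $L_j$ be the tautological line bundle of the $j$-th factor of $(\mathbb{CP}^1)^q$. At a fixed point $a$, the vector $|\chi_a\rangle$ is linear in each representative $a_j\in L_j$. Projecting it onto $\Lambda_{\vartheta(a)}$ gives a nonzero multilinear map that varies continuously with $a$. Hence

$$L_1\otimes\cdots\otimes L_q\;\cong\;\vartheta^*\Lambda .$$

*Counting parameters.* The first Chern class is natural under pullback and additive under tensor products of line bundles [30]. The classes $h_j=c_1(L_j)$ satisfy $h_j^2=0$, and their product generates the top integral cohomology of $(\mathbb{CP}^1)^q$. Therefore

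$$\vartheta^*\big(c_1(\Lambda)^q\big)=(h_1+\dots+h_q)^q=q!\,h_1\cdots h_q\ne0 .$$

It follows that $H^{2q}(\mathcal U;\mathbb Z)\ne0$. Since $\mathcal U$ is a manifold of dimension $m$, this forces $2q\le m\le2D^2$. For large $T$ we conclude that

$$D\ge\sqrt q\ge\tfrac13\,T^{(1-\eta)/2}.\qquad∎$$
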